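# Sharp PAC Guarantees for Cross-Validated Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-conformal prediction and CV+ build prediction sets from $K$ folds of size $m$, so that every example serves for both training and calibration. We study their coverage conditional on the observed data, with no stability assumption. The best bound known to us states that, with probability $1-\delta$, the error exceeds $2\alpha$ by at most $\sqrt{2\log(K/\delta)/m}$. It is vacuous when $m\le\log K$, while impossibility is known only for $m=1$. We close this gap by viewing the folds as tasks in a meta learning problem: a PAC guarantee holds if and only if $m\to\infty$, whatever the number of folds. With $L=\log(1/\delta)$, the worst-case excess error is of order $\sqrt{L/m}$ for every $K$. If the folds are assigned at random, or the learner is symmetric, many folds help: for $K\ge m\log m$ the order is $L/\sqrt{m(L+\log m)}$. We prove matching lower bounds and identify both leading constants at high confidence.

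## 1 Introduction

A prediction set is usually calibrated once and then used many times. Consider a hospital that builds a diagnostic model from one cohort. Coverage on average over cohorts offers it little protection, since the sets must be correct for the cohort it actually has. This is what a probably approximately correct (PAC) guarantee provides. Split conformal prediction has such a guarantee [1], but it withholds data from training. Cross-conformal prediction [2] and CV+ [3] avoid this cost by rotating the calibration role through $K$ folds of size $m$.

Bian and Barber [4] proved two results about these methods at nominal level $\alpha$. For every learner, the error is at most $2\alpha+\sqrt{2\log(K/\delta)/m}$ with probability $1-\delta$. For $m=1$, the error can be close to one with constant probability. This leaves open whether any guarantee holds for $1<m\lesssim\log K$, whether additional folds carry a price, and what the right rate is.

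We answer these questions using an idea from the meta learning prediction sets of Park, Dobriban, Lee and Bastani [5]. Their algorithm computes one certificate per task and treats the certificates as a new sample. The certificates need not all be correct at once. Moreover, an order statistic of the observed tasks controls a further task, whose calibration data exist only in the analysis.

In cross-validation, a fold is a task: the other folds form its adaptation set, and the fold itself is its calibration set. Allowing some certificates to fail removes the $\log K$. Comparing the observed folds with an unobserved *ghost fold* shows that, for a symmetric learner, a logarithm appears in the denominator instead. At fixed $\delta$ and with many folds, the excess over $2\alpha$ is then of order $(m\log m)^{-1/2}$, which is smaller than the sampling error of one fold.

## 2 Related Work

**PAC prediction sets.** Training-conditional guarantees go back to tolerance regions [6], and Vovk [1] established them for split conformal prediction. Park et al. [5] extend them to independent tasks. Our tasks share nearly all of their data, so their theorem does not apply directly.

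**Cross-validated prediction sets.** The marginal error of CV+ is at most about $2\alpha$ [3]. The factor two is the price of averaging dependent p-values [7, 8], and our Lemma 1 is an empirical version of the argument behind it. The closest work is [4], which takes a union bound over the folds. Stronger conclusions hold if the learner is assumed to be stable [9, 10]. We make no such assumption.

**Cross-validation for risk estimation.** Blum, Kalai and Langford [11] use convexity to show that cross-validation is no worse than a single hold-out, a device also found in Hoeffding [12]. We use it in Theorem 1. Nachum, Urbanke and Weinberger [13] give symmetric learners for which the mean squared error of the risk estimate improves on a hold-out by only a constant factor. Theorem 2 shows that excess coverage error behaves differently. One step of its proof uses the smoothing effect of averaging over subsamples, which also underlies the stability of bagging [14].

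## 3 Background

### 3.1 PAC Prediction Sets

Let $D=(Z_1,\dots,Z_n)$ be i.i.d. from a distribution $\mu$ on a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. The error of a prediction set $\hat C$ built from $D$ is
$$\operatorname{err}(D)=\mu\{(x,y):y\notin\hat C(x)\}.$$

**Definition 1.** A procedure is *$(\varepsilon,\delta)$-PAC* if $\mathbb P\{\operatorname{err}(D)>\varepsilon\}\le\delta$ for every $\mu$.

### 3.2 Cross-Conformal Prediction and CV+

Let $n=Km$ with $K\ge2$, and let $I_1,\dots,I_K$ be consecutive blocks of $m$ indices. A learner maps the list of points outside $I_k$ to a nonconformity score $f_k:\mathcal Z\to\mathbb R$. All maps are measurable. Define
$$p_k(z)=\frac1m\sum_{i\in I_k}\mathbf 1\{f_k(Z_i)\ge f_k(z)\},\qquad \bar p(z)=\frac1K\sum_{k}p_k(z).$$
The cross-conformal set contains $y$ if $1+n\bar p(x,y)>\alpha(n+1)$.

For regression, let $f_k(x,y)=|y-\hat y_k(x)|$, and let $k(i)$ be the fold of $i$. The CV+ interval runs from the $\lceil(1-\alpha)(n+1)\rceil$-th largest of the numbers $\hat y_{k(i)}(x)-f_{k(i)}(Z_i)$ to the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the numbers $\hat y_{k(i)}(x)+f_{k(i)}(Z_i)$. It contains the cross-conformal set [3]. Thus both methods satisfy $\operatorname{err}(D)\le\mu\{\bar p\le\alpha\}$. Our results hold for either method.

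## 4 Cross-Validated PAC Prediction Sets

There are two sources of error. First, the $K$ scores can rank test points in opposite ways, which raises the error from $\alpha$ to $2\alpha$. Second, the calibration folds can be unrepresentative. The second source need not average out, because the learner can coordinate the folds through their shared data. We determine how large it can be when the first source is already at its worst.

### 4.1 Setup and Problem

**Setup.** Fix $\alpha\in(0,1/2)$ and write $L=\log(1/\delta)$. A learner is *symmetric* if it is deterministic and ignores the order of its input. Any learner, including a randomized one, reduces to a symmetric one when the folds are assigned at random; see Appendix E.

**Problem.** We seek the smallest margin that must be added to $2\alpha$.

**Definition 2.** The *slack* $\Delta_{\rm all}=\Delta_{\rm all}(\alpha,\delta,m,K)$ is the infimum of all $x$ such that
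$$\mathbb P\{\operatorname{err}(D)>2\alpha+x\}\le\delta$$
for every distribution and every learner. The slack $\Delta_{\rm sym}$ is defined in the same way over symmetric learners.

### 4.2 Algorithm

For a target error $\varepsilon$, our analysis assigns each fold a certificate with mean $\varepsilon/2$ and variance $(\varepsilon/3-\varepsilon^2/4)/m$. The error can reach $\varepsilon$ only if the average certificate is at most $\alpha$. This suggests the following choice of level.

> **Algorithm 1** (CV-PS). Input: data, learner, $\varepsilon$, $\delta$.
> 1. Set $v\leftarrow\varepsilon/3-\varepsilon^2/4$ and $\alpha\leftarrow\varepsilon/2-\sqrt{2vL/m}-L/(3m)$.
> 2. If $\alpha\le0$, return all labels.
> 3. Otherwise, return the cross-conformal set or the CV+ interval at level $\alpha$.

### 4.3 Theory

Let
$$V_2=4\alpha(1-2\alpha),\qquad V_K=4\alpha\left(\tfrac43-2\alpha\right)\quad(K\ge3).$$
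Here, $\sqrt{V_2L/m}$ is the leading term of the slack of split conformal prediction at level $2\alpha$ with $m$ calibration points. Our first result shows that additional folds cause no growing penalty (see Appendix B for a proof).

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-PAC for every learner. Moreover, for all $K\ge2$ and $m\ge1$,*
$$\Delta_{\rm all}\le\min\left\{\sqrt{\frac{2L}{m}},\ \sqrt{\frac{V_KL}{m}}+\frac{4L}{m}\right\}.$$

Symmetry improves both the rate and the constant (see Appendix C).

**Theorem 2.** *There is a universal constant $C$ such that, for $L\ge1$ and $N=\min\{K,m\}$,*
$$\Delta_{\rm sym}\le\frac{CL}{\sqrt{m(L+\log N)}}\qquad\text{and}\qquad \Delta_{\rm sym}\le\sqrt{\frac{V_2L}{m}}+C\sqrt{\frac{L}{m\log(2+N/L)}}.$$

Intuitively, an error of $2\alpha$ forces a rigid structure on the scores. They must nearly agree on which points are the least conforming, and their rankings within that region must nearly cancel. We split each certificate into two corresponding parts. Agreement extends from the observed folds to ghost folds, so the region survives the resampling of about $(\log N)/L$ folds. It can therefore be validated on all of those folds together. Cancellation also extends to ghost folds, and it suppresses the other part of the certificate.

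These bounds are attained (see Appendix D).

**Theorem 3.** *There are $c,L_0>0$, depending only on $\alpha$, for which the following hold.*

*(a) If $L_0\le L\le m$, then $\Delta_{\rm all}\ge c\sqrt{L/m}$ for every $K\ge2$. If $L\to\infty$ and $L/m\to0$, then, uniformly in $K$,*
$$\Delta_{\rm all}=(1+o(1))\sqrt{V_KL/m}.$$

*(b) Let $K\ge m\log m$. If $L_0\le L\le m$, then $\Delta_{\rm sym}\ge cL/\sqrt{m(L+\log m)}$. If $L/\log m\to\infty$ and $L/m\to0$, then*
$$\Delta_{\rm sym}=(1+o(1))\sqrt{V_2L/m}.$$

*(c) For every fixed $m$ and $\varepsilon<1$, there is $p>0$ such that, for all large $K$, some distribution and symmetric learner have $\mathbb P\{\operatorname{err}(D)\ge\varepsilon\}\ge p$.*

By Theorems 1 and 3(c), as $n\to\infty$, the guarantee "error at most $2\alpha+o(1)$ with probability $1-o(1)$" holds uniformly over learners and distributions if and only if $m\to\infty$.

## 5 Numerical Comparison

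The table evaluates the closed-form bounds on the slack at $\alpha=\delta=0.05$. No simulation is involved.

| $K$ | $m$ | Bian and Barber [4] | Theorem 1 |
|---|---|---|---|
| 10 | 100 | 0.326 | 0.206 |
| 10 | 1,000 | 0.103 | 0.039 |
| 100 | 1,000 | 0.123 | 0.039 |
| 10 | 10,000 | 0.033 | 0.010 |

## 6 Conclusion

We determined when cross-conformal prediction and CV+ admit an assumption-free PAC guarantee. We also found the optimal slack for arbitrary learners with any number of folds, and for symmetric learners with $K\ge m\log m$. One limitation is that, for symmetric learners with fewer folds, we prove only upper bounds. Another is that the constant in Theorem 2 is not optimized, so Theorem 1 is the bound to use in practice.

## References

[1] V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

[2] V. Vovk. Cross-conformal predictors. *Ann. Math. Artif. Intell.*, 2015.

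[3] R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. Predictive inference with the jackknife+. *Ann. Statist.*, 2021.

[4] M. Bian, R. F. Barber. Training-conditional coverage for distribution-free predictive inference. *Electron. J. Statist.*, 2023.

[5] S. Park, E. Dobriban, I. Lee, O. Bastani. PAC prediction sets for meta-learning. *NeurIPS*, 2022.

[6] S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 1941.

[7] L. Rüschendorf. Random variables with maximum sums. *Adv. Appl. Probab.*, 1982.

[8] V. Vovk, R. Wang. Combining p-values via averaging. *Biometrika*, 2020.

[9] L. Steinberger, H. Leeb. Conditional predictive inference for stable algorithms. *Ann. Statist.*, 2023.

[10] R. Liang, R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Ann. Statist.*, 2025.

[11] A. Blum, A. Kalai, J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*, 1999.

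[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[13] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[14] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[17] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

[18] B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 2011.

## A Preliminaries

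We write $\mu(h)=\int h\,d\mu$ and let $\hat\mu_k$ be the empirical measure of fold $k$. Norms are taken in $L^p(\mu)$, a bar denotes an average over folds, and $C$ denotes universal constants. We use five standard facts.

**(F1)** [15] The sup-distance $\kappa$ between a distribution function and its empirical version from $m$ i.i.d. points satisfies $\mathbb P\{\kappa>t\}\le2e^{-2mt^2}$. Any nonnegative variable with this tail has $\mathbb Ee^{m\kappa^2}\le3$, and hence $\mathbb E\kappa\le\sqrt{(\log3)/m}$.

**(F2)** [16] If $Y$ is centered, $|Y|\le1$ and $\operatorname{Var}Y=v$, then $\log\mathbb Ee^{\lambda Y}\le\psi(\lambda)=\lambda^2v/(2-2\lambda/3)$ for $0<\lambda<3$. Also, $\inf_\lambda(\psi(\lambda)+t)/\lambda=\sqrt{2vt}+t/3$.

**(F3)** If $d\mathbb Q/d\mathbb P\le e^L$, then Jensen's inequality gives $\mathbb E_{\mathbb Q}Y\le L+\log\mathbb Ee^Y$.

**(F4)** (Borell's reverse hypercontractivity; see [17].) Let $x$ be uniform on $\{0,1\}^d$, and obtain $y$ by flipping each bit independently with probability $\theta\le1/2$. If $A$ and $A'$ have measure at least $p$, then $\mathbb P\{x\in A,y\in A'\}\ge p^{1/\theta}$.

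**(F5)** [18] Suppose a distribution on $[0,h]$ has a nonincreasing density and mean at least $h/b$, where $b$ is a positive integer. Then there are $b$ variables with this distribution whose sum is constant.

**Ranks.** Attach to every point an independent uniform coordinate $t$, which the learner ignores. Then $\mu$ is nonatomic. Define
$$U_k(z)=\mu\{f_k>f_k(z)\}+t\,\mu\{f_k=f_k(z)\}.$$
This is uniform under $\mu$. Given $f_k$, the values $U_k(Z_i)$ for $i\in I_k$ are therefore i.i.d. uniform. Since $U_k(Z_i)<U_k(z)$ implies $f_k(Z_i)\ge f_k(z)$,
$$p_k(z)\ge\hat\mu_k\{U_k<U_k(z)\}.\tag{1}$$

**Certificates.** Fix $\varepsilon=2\alpha+x\le1$ with $x>0$. Let
$$W(u)=(1-u/\varepsilon)_+,\qquad w=\begin{cases}\tfrac12\mathbf 1_{[0,\varepsilon]},&K=2,\\ W,&K\ge3.\end{cases}$$
Both functions have mean $\varepsilon/2$ under the uniform distribution. The variance $v$ of $w$ is $\varepsilon(1-\varepsilon)/4$ for $K=2$ and $\varepsilon/3-\varepsilon^2/4$ otherwise.

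Let $B$ be the event $\mu\{\bar p\le\alpha\}\ge\varepsilon$. It contains the event $\operatorname{err}(D)\ge\varepsilon$. On $B$, choose $R\subseteq\{\bar p\le\alpha\}$ with $\mu(R)=\varepsilon$.

**Lemma 1.** *Almost surely on $B$, we have $\frac1K\sum_k\hat\mu_k(W\circ U_k)\le\alpha$. The same holds with $w$ in place of $W$.*

*Proof.* For every $u$, we have $\mu(R\cap\{U_k>u\})\ge(\varepsilon-u)_+$. Integrating (1) over $R$ gives
$$\alpha\varepsilon\ge\int_R\bar p\,d\mu\ge\frac{\varepsilon}{K}\sum_k\hat\mu_k(W\circ U_k).$$
If $K=2$, then $p_k\le2\alpha$ on $R$ for both folds. The supremum of $U_k$ on $R$ is at least $\varepsilon$, so (1) gives $\hat\mu_k\{U_k<\varepsilon\}\le2\alpha$. ∎

## B Proof of Theorem 1

Let $Y_k=\varepsilon/2-\hat\mu_k(w\circ U_k)$, an average of $m$ i.i.d. centered variables. By Lemma 1, $B$ implies $\bar Y\ge x/2$. Whatever the dependence between folds, convexity gives
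$$\mathbb Ee^{\lambda m\bar Y}\le\mathbb Ee^{\lambda mY_1}.$$
Hoeffding's lemma yields $\mathbb P(B)\le e^{-mx^2/2}$, which is the first bound.

By (F2), we also have $\mathbb P(B)\le\delta$ whenever
$$x/2\ge\sqrt{2vL/m}+L/(3m).\tag{2}$$
The same argument with $W$ proves the claim about Algorithm 1.

Finally, $8v\le V_K+8x/3$. For $t=L/m$ and $x=\sqrt{V_Kt}+4t$, expanding the square gives $(x-2t/3)^2\ge(V_K+8x/3)t$. Hence (2) holds. ∎

## C Proof of Theorem 2

Put
$$\gamma=(L/N)^{1/4},\qquad\Gamma=\log(1/\gamma).$$
We may assume that $\gamma$ is below a small universal constant, since otherwise both claims follow from Theorem 1. Note that $L/K\le\gamma^4$ and $L/m\le\gamma^4$.

Suppose $\mathbb P(B)>\delta$; we will bound $x$. Let $\mathbb Q=\mathbb P(\cdot\mid B)$. Its density is at most $e^L$. Because the learner is symmetric, $\mathbb Q$ is invariant under permuting the folds and under permuting points within a fold.

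Split the certificate as $W\circ U_k=a_k/2+\phi_k$, where
$$a_k=\mathbf 1\{U_k\le\varepsilon\},\qquad\phi_k=(1/2-U_k/\varepsilon)\,a_k.$$
Then $\mu(a_k)=\varepsilon$, $\mu(\phi_k)=0$ and $|\phi_k|\le1/2$. Lemma 1 and invariance give
$$x\le\mathbb E_{\mathbb Q}(\mu-\hat\mu_1)(a_1)+2\,|\mathbb E_{\mathbb Q}\hat\mu_1(\phi_1)|.\tag{3}$$

### C.1 Large error forces agreement and cancellation

**Lemma 2.** *$\mathbb E_{\mathbb Q}\|\bar a(1-\bar a)\|_1\le4\gamma$ and $\mathbb E_{\mathbb Q}\|\bar\phi\|_2^2\le4\gamma$.*

*Proof.* Let $\kappa_k$ be the distance in (F1) for the ranks in fold $k$, and let $G=\frac1K\sum_kW\circ U_k$. On $R$, (1) gives $\bar U\le\alpha+\bar\kappa$, and hence $G\ge1/2-\bar\kappa/\varepsilon$. Since $G\ge0$ and $\mu(G)=\varepsilon/2$, it follows that
$$\int_{R^c}G\,d\mu\le\bar\kappa,\qquad\|G-\tfrac12\mathbf 1_R\|_1\le2\bar\kappa.$$

Let $e_k=\mu(\{U_k\le\varepsilon\}\setminus R)$. Uniformity of $U_k$ gives $\int_{R^c}W\circ U_k\,d\mu\ge e_k^2/2$, so $\bar e\le\sqrt{2\bar\kappa}$. Also, $\|a_k-\mathbf 1_R\|_1=2e_k$. Therefore
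$$\|\bar a(1-\bar a)\|_1\le\|\bar a-\mathbf 1_R\|_1\le3\sqrt{\bar\kappa},\qquad\|\bar\phi\|_2^2\le\tfrac12\|G-\bar a/2\|_1\le2\sqrt{\bar\kappa}.$$
By (F1) and (F3), $\mathbb E_{\mathbb Q}\kappa_k^2\le3L/m$. Thus $\mathbb E_{\mathbb Q}\sqrt{\bar\kappa}\le3^{1/4}\gamma$, and both claims follow. ∎

### C.2 Agreement extends to ghost folds

Let $j=\lceil K\sqrt\gamma\rceil$, so that $\sqrt\gamma\le j/K\le2\sqrt\gamma$. For $b\in\{0,1\}$, call $z$ *$b$-decided* in $D$ if fewer than $j$ of the values $a_k(z)$ differ from $b$.

**Lemma 3.** *Let $1\le s\le K/2$, and obtain $D'$ from $D$ by resampling the first $s$ folds from $\mu$. For every $z$,*
$$\mathbb P\{z\text{ is 1-decided in }D\text{ and 0-decided in }D'\}\le e^{-\Gamma/(16s)}.$$

*Proof.* Let $J=I_1\cup\dots\cup I_s$. For an $m$-subset $F\subseteq J$, the ghost fold, let $a_F$ be the indicator obtained by training without $F$. The bits $a_F(z),a_{s+1}(z),\dots,a_K(z)$ are exchangeable, because they omit disjoint sets of equal size. If $z$ is $b$-decided and $a_F(z)\ne b$, then $a_F(z)$ is one of at most $j$ of these bits that differ from $b$. Hence
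$$\mathbb P\{z\text{ is }b\text{-decided},\ a_F(z)\ne b\}\le\frac{j}{K-s+1}\le4\sqrt\gamma.\tag{4}$$

For $\xi\in\{0,1\}^J$, let $D_\xi$ take its $i$-th point from $D$ or from $D'$ according to $\xi_i$. Let $A_b$ be the set of $\xi$ for which $z$ is $b$-decided in $D_\xi$, and let $p$ be the smaller of the measures of $A_0$ and $A_1$. For uniform $\xi$, the pair $(D_\xi,D_{1-\xi})$ has the law of $(D,D')$. So the probability in the lemma is at most $\mathbb Ep$.

Obtain $\xi'$ by flipping each bit of $\xi$ with probability $1/(4s)$. The number of flips has mean $m/4$, and it exceeds $m$ with probability at most $e^{3m/4}4^{-m}\le e^{-m/2}$.

Condition on a pair $\xi,\xi'$ differing in at most $m$ places, and choose $F$ to contain those places. Then $D_\xi$ and $D_{\xi'}$ have the same ghost value $a_F(z)$. If $\xi\in A_1$ and $\xi'\in A_0$, this value contradicts one of the two decisions. By (F4) and (4),
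$$\mathbb Ep^{4s}\le\mathbb P\{\xi\in A_1,\ \xi'\in A_0\}\le8\sqrt\gamma+e^{-m/2}\le\gamma^{1/4}.$$
Jensen's inequality completes the proof. ∎

**Lemma 4.** *$|\mathbb E_{\mathbb Q}(\hat\mu_1-\mu)(a_1)|\le CL/\sqrt{m(L+\Gamma)}$.*

*Proof.* Let $\mathcal F_s$ be generated by the data outside the first $s$ folds. Put
$$a^{(s)}(z)=\mathbb E_{\mathbb Q}[a_1(z)\mid\mathcal F_s],\qquad\nu_s=\mathbb E_{\mathbb Q}\|a_1-a^{(s)}\|_2^2.$$
Note that $a^{(1)}=a_1$.

*Step 1: predicting $a_1$ without $s$ folds.* Let $\mathbb Q_s$ be the law of two draws $D,D'$ from $\mathbb Q$ that share the data outside the first $s$ folds and are conditionally independent given those data. Its density relative to the pair in Lemma 3 is
$$\frac{\mathbf 1_B(D)\mathbf 1_B(D')}{\mathbb P(B)\,\mathbb P(B\mid\mathcal F_s)}.$$
For $u>0$, we have $\mathbb Q\{\mathbb P(B\mid\mathcal F_s)\le u\,\mathbb P(B)\}\le u$. Thus every event $E$ satisfies $\mathbb Q_s(E)\le u+e^{2L}\mathbb P(E)/u$. Optimizing over $u$ gives
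$$\mathbb Q_s(E)\le2e^L\sqrt{\mathbb P(E)}.$$

For any $D$ and $z$, the fraction of $k$ for which $z$ is not $a_k(z)$-decided is at most $2\bar a(z)(1-\bar a(z))K/j$. By invariance and Lemma 2, $z$ fails to be $a_1(z)$-decided with $\mathbb Q\otimes\mu$-probability at most $8\sqrt\gamma$.

Now $2\nu_s$ is the $\mathbb Q_s\otimes\mu$-probability that $a_1(z)$ differs between $D$ and $D'$. A difference requires either one such failure or two opposite decisions. Lemma 3 therefore gives
$$\nu_s\le8\sqrt\gamma+2e^{L-\Gamma/(32s)}.$$
Let $S$ be the largest power of two not exceeding $\max\{1,\Gamma/(64L)\}$. Then $S\le K/2$, and
$$\nu_s\le8\sqrt\gamma+2e^{-S/s}\qquad(2\le s\le S).\tag{5}$$

*Step 2: validating on $s$ folds.* Let $h$ be an $\mathcal F_s$-measurable random function with $|h|\le1$. For $|\lambda|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\lambda\sum_{i\le sm}(h(Z_i)-\mu(h))-\lambda^2sm\|h\|_2^2\Big)\le1.$$
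By invariance, the $sm$ summands have the same $\mathbb Q$-mean. Applying (F3) and optimizing over $\lambda$, we obtain
$$|\mathbb E_{\mathbb Q}(\hat\mu_1-\mu)(h)|\le2\sqrt{\frac{L\,\mathbb E_{\mathbb Q}\|h\|_2^2}{sm}}+\frac{L}{sm}.\tag{6}$$

*Step 3: summing over scales.* Write
$$a_1=a^{(S)}+\sum_{s=1,2,4,\dots,S/2}(a^{(s)}-a^{(2s)}).$$
The term indexed by $s$ is $\mathcal F_s$-measurable, and by orthogonality its mean squared norm is at most $\nu_{2s}$. Apply (6) to each term and use (5). Since $\sum_{i\ge1}2^{i/2}e^{-2^i/4}<\infty$, the total is at most
$$C\Big(\gamma^{1/4}\sqrt{L/m}+\sqrt{L/(Sm)}+L/m\Big).$$
To conclude, use $S\ge(L+\Gamma)/(129L)$ and
$$\gamma^{1/4}+\sqrt{L/m}\le C/\sqrt{1+\Gamma}\le C\sqrt{L/(L+\Gamma)}.\qquad∎$$

### C.3 Cancellation extends to ghost folds

**Lemma 5.** *$|\mathbb E_{\mathbb Q}\hat\mu_1(\phi_1)|\le C\sqrt{L/(m\Gamma)}$.*

*Proof.* Arrange the data as an $m\times K$ array $(Z_{r,k})$ whose columns are the folds. Let $\mathcal H_k$ be generated by columns $1,\dots,k-1$ and, for each row, the unordered collection of its remaining entries. Then $\mathcal H_{k+1}$ is generated by $\mathcal H_k$ and column $k$. Under $\mathbb P$ and given $\mathcal H_k$, column $k$ picks one remaining entry from each row, uniformly and independently.

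*Step 1: some fold resembles a ghost fold.* Let $\rho_k=\mathbb E[d\mathbb Q/d\mathbb P\mid\mathcal H_k]$. The nonnegative numbers $\mathbb E_{\mathbb Q}\log(\rho_{k+1}/\rho_k)$ sum to at most $L$. Fix $k\le\lceil K/2\rceil$ for which this number is at most $2L/K$, and put $\mathbb Q'=\rho_k\mathbb P$. This measure has the following properties:

- Its density is at most $e^L$, and it is invariant under row permutations.
- It agrees with $\mathbb Q$ on $\mathcal H_k$, and it has the same conditional law as $\mathbb P$ given $\mathcal H_k$.
- On $\mathcal H_{k+1}$, the relative entropy of $\mathbb Q$ with respect to $\mathbb Q'$ is at most $2L/K$.

By symmetry of the learner, $\phi_k$ and $Y=\hat\mu_k(\phi_k)$ are $\mathcal H_{k+1}$-measurable. By Hoeffding's inequality, (F1) and (F3), the second moment of $Y$ is at most $3L/m$ under both $\mathbb Q$ and $\mathbb Q'$. Squared Hellinger distance is at most relative entropy, so Cauchy–Schwarz gives
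$$|\mathbb E_{\mathbb Q}Y-\mathbb E_{\mathbb Q'}Y|\le\sqrt{2\cdot\frac{6L}{m}\cdot\frac{2L}{K}}\le5\gamma^2\sqrt{L/m}.\tag{7}$$

*Step 2: partial averages are small.* For $0\le r\le m$, define
$$g_r(z)=\mathbb E[\phi_k(z)\mid\mathcal H_k,Z_{1,k},\dots,Z_{r,k}].$$
Explicitly, $g_r$ averages over the choice of omitted entry in rows $r+1,\dots,m$. Thus it is a function of the data other than $Z_{1,k},\dots,Z_{r,k}$, and $\mu(g_r)=0$.

By invariance, $\mathbb E_{\mathbb Q}[\phi_k\mid\mathcal H_k]$ is also the conditional mean of the average of $\phi_k,\dots,\phi_K$. The $\phi_l$ are exchangeable under $\mathbb Q$, so this average has mean squared norm at most
$$\mathbb E_{\mathbb Q}\|\bar\phi\|_2^2+\frac1{4(K-k+1)}\le4\gamma+\frac1{2K}.$$
Pinsker's inequality, applied conditionally on $\mathcal H_k$, gives $\mathbb E_{\mathbb Q}\|g_0-\mathbb E_{\mathbb Q}[\phi_k\mid\mathcal H_k]\|_2^2\le L/K$. Hence $\mathbb E_{\mathbb Q'}\|g_0\|_2^2\le11\gamma$.

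Take $\lfloor m/r\rfloor$ disjoint blocks of $r$ rows. Under $\mathbb Q'$, their choices are independent given $\mathcal H_k$. The projections of $\phi_k-g_0$ onto these blocks are therefore orthogonal, and by row invariance they have equal mean squared norms. Bessel's inequality gives
$$\mathbb E_{\mathbb Q'}\|g_r\|_2^2\le11\gamma+\frac1{4\lfloor m/r\rfloor}\le\frac{12r}{m}\qquad(\gamma m\le r\le m).\tag{8}$$

*Step 3: a weighted martingale.* Conditioning and row invariance give $\mathbb E_{\mathbb Q'}g_r(Z_{r,k})=\mathbb E_{\mathbb Q'}Y$ for every $r\ge1$. For $|\lambda_r|\le1$, integrating out $Z_{1,k},Z_{2,k},\dots$ in this order shows that
$$\mathbb E\exp\sum_r\big(\lambda_rg_r(Z_{r,k})-\lambda_r^2\|g_r\|_2^2\big)\le1.$$
Let $H=\sum_{\gamma m\le r\le m}1/r$, which is at least $\Gamma/2$, and let $\lambda=\sqrt{L/(mH)}$. Take $\lambda_r=\pm\lambda m/r$ on this range, with a common sign, and $\lambda_r=0$ elsewhere. Then $|\lambda_r|\le\lambda/\gamma\le1$. By (F3) and (8),
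$$\lambda mH\,|\mathbb E_{\mathbb Q'}Y|\le L+12\lambda^2mH=13L.$$
Combine this with (7), and note that $\mathbb E_{\mathbb Q}Y=\mathbb E_{\mathbb Q}\hat\mu_1(\phi_1)$. ∎

### C.4 Combining the bounds

If $L>\log N$, the first claim follows from Theorem 1. Otherwise $\Gamma\ge(\log N)/8\ge(L+\log N)/16$, and it follows from (3) and Lemmas 4 and 5.

For the second claim, (F2) and (F3) give
$$\mathbb E_{\mathbb Q}(\mu-\hat\mu_1)(a_1)\le\sqrt{2\varepsilon(1-\varepsilon)L/m}+L/(3m).$$
We have $2\varepsilon(1-\varepsilon)\le V_2+2x$, and $x\le\sqrt{2L/m}$ by Appendix B. The right side is therefore at most $\sqrt{V_2L/m}+C\gamma\sqrt{L/m}$. Now apply (3) and Lemma 5, noting that $\Gamma$ is within a constant factor of $\log(2+N/L)$. ∎

## D Proof of Theorem 3

In both constructions the response is always zero, and the learner predicts $1-U(z)$ for some rank $U(z)\in[0,1]$ computed from the features. If $\bar p(z)\le\alpha-1/n$, then at least $(1-\alpha)(n+1)$ of the numbers defining the left endpoint of CV+ are positive. Both methods then miss $z$.

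The features contain $M$ independent candidate rankings, and the learner selects one. As in Shannon's random coding argument, we tune $M$ so that a candidate that is unusual on all $K$ folds can be recognized from $K-1$ of them. Notation is local to each subsection, and $C_\alpha$ denotes constants depending only on $\alpha$.

### D.1 Arbitrary learners

Let $\varepsilon=2\alpha+x\le(1+2\alpha)/2$, with $w$ and $v$ as in Appendix A. Fix $\lambda\in(0,1/2]$ and $\eta\in(0,1/3]$. Let $F$ be the distribution function of the density $\rho=1-\lambda(w-\varepsilon/2)$ on $[0,1]$. Then $|F(u)-u|\le\lambda$ and $F(\varepsilon)\le\varepsilon$.

**Rankings that cancel.** For $U$ uniform on $[0,\varepsilon]$, the variable $F(U)$ has a nonincreasing density on $[0,F(\varepsilon)]$ and mean $\int W\rho=\varepsilon/2-\lambda v$. For $K\ge3$, this mean is at least $\varepsilon/3$, so (F5) applies for every $b\ge3$. For $K=2$, the variable is uniform, and (F5) applies with $b=2$.

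Write $K=3q+b$ with $b\in\{3,4,5\}$, or take $q=0$ and $b=2$ when $K=2$. Assign a type $t(k)$ to each fold, with equal types consecutive: three types have $q$ folds each, and $b$ types have one fold each. Apply (F5) to each of these two groups of types. This gives a vector $(U^t)_t$ with uniform marginals on $[0,1]$ such that, on an event of probability $\varepsilon$,
$$\frac1K\sum_kF(U^{t(k)})=\varepsilon/2-\lambda v.\tag{9}$$
Off this event, let all coordinates equal one uniform variable on $(\varepsilon,1]$. Each point carries $M$ independent copies of the vector, called candidates, and an independent fair tag bit.

**Passing a fold.** Let $\hat F$ be the empirical distribution function of $m$ i.i.d. numbers, and let $E$ be the event $\sup(\hat F-F)\le2/\sqrt m$. Under $\rho$, it has probability at least $3/4$ by (F1). We have $\int\rho\log\rho\le\lambda^2v/2+\lambda^3$ and $|\log\rho|\le2\lambda$. Chebyshev's inequality for the log-likelihood ratio then shows that, under the uniform distribution, $E$ has probability at least
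$$\pi=\tfrac12\exp\big(-m\lambda^2v/2-m\lambda^3-4\lambda\sqrt m\big).$$
Shrink $E$ to have probability exactly $\pi$. A candidate *passes* fold $k$ if its values $U^{t(k)}$ on that fold lie in $E$.

**The learner.** Suppose the type changes between folds $l$ and $l+1$. Require the first points of these folds to have tags $l\bmod2$ and $(l+1)\bmod2$. There are at most seven changes of type, so all requirements hold with probability at least $2^{-14}$, independently of the candidates.

On this event, the first tag in the $l$-th block of the training list reveals whether the omitted fold has index at most $l$. The learner thus knows the omitted type $t$, and hence the type of each training block. It selects the candidate passing the most training blocks and uses that candidate's rank $U^t$. Ties and inconsistent tags are handled arbitrarily.

**A common winner.** Let $a=K-\lceil\eta K\rceil$ and $G(a)=\mathbb P\{\operatorname{Bin}(K,\pi)\ge a\}$. The binomial probabilities at $a+1$ and $a$ have ratio at least $\eta\pi$, so $G(a+1)/G(a)\ge\eta\pi/2$.

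Take $M=\lceil1/(2G(a))\rceil$. With probability at least $MG(a+1)/2\ge\eta\pi/8$, one candidate passes at least $a+1$ folds and all others pass at most $a-1$. This candidate wins every fit and fails fewer than $\eta K$ folds.

On a failed fold, $\hat F\le F+\lambda+\kappa$, where $\kappa$ is the distance in (F1). Since $\pi\le1/2$, conditioning on failure at most doubles the mean of $\kappa$. By Markov's inequality, with conditional probability at least $1/2$, these distances sum to at most $2K/\sqrt m$. Every test point satisfying (9) for the winner then has
$$\bar p(z)\le\varepsilon/2-\lambda(v-\eta)+4/\sqrt m.$$

Take $\eta<v$ and $\lambda=(x+10/\sqrt m)/(2(v-\eta))$, provided this is at most $1/2$. Then $\bar p(z)\le\alpha-1/n$ on a set of measure $\varepsilon$, and
$$\mathbb P\{\operatorname{err}(D)\ge2\alpha+x\}\ge2^{-19}\eta\exp\big(-m\lambda^2v/2-m\lambda^3-4\lambda\sqrt m\big).\tag{10}$$

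**Proof of (a).** The variance $v$ is bounded below in terms of $\alpha$. Take $\eta=v/2$ and $x=c\sqrt{L/m}$. For small $c$ and $L_0\le L\le m$ with $L_0$ large, the parameters are admissible, and (10) is at least $e^{-C_\alpha(cL+1)}>\delta$.

For the constant, fix $\zeta\in(0,1)$ and take $x=(1-\zeta)\sqrt{V_KL/m}$. As $L\to\infty$ and $L/m\to0$, we have $8v=V_K+o(1)$. The negative logarithm of the bound in (10) is
$$(1+o(1))(1-\zeta)^2\Big(\frac{v}{v-\eta}\Big)^2L.$$
This is below $L$ for a small fixed $\eta$. The estimates are uniform in $K$, and Theorem 1 supplies the matching upper bound. ∎

### D.2 Symmetric learners

Write $\operatorname{kl}$ for the relative entropy between Bernoulli distributions.

**Lemma 6.** *Let $0<\varepsilon'<\varepsilon<1$ and $0<\theta<1/2$ satisfy $\varepsilon'/2+\theta+17/\sqrt K\le\alpha$. Put*
$$\lambda=\log\frac{\varepsilon(1-\varepsilon')}{\varepsilon'(1-\varepsilon)},\qquad g=\sqrt{\frac m2\log\frac8\theta}.$$
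*Then some distribution and symmetric learner satisfy*
$$\mathbb P\{\operatorname{err}(D)\ge\varepsilon\}\ge\frac1{16}\max\Big\{\theta e^{-m\operatorname{kl}(\varepsilon'\|\varepsilon)-\lambda g},\ e^{-\lambda m(\varepsilon-\varepsilon')-2\lambda g}\Big\}.$$

*Proof.* Each point carries $M$ independent uniform coordinates, called candidates, and an independent fair sign. The learner selects the candidate that exceeds $\varepsilon$ on the most training points, breaking ties by candidate index. Let $\sigma$ be the product of the training signs. If the selected coordinate of $z$ is $u$, the learner assigns rank $\varepsilon-u$ when $\sigma=-1$ and $u\le\varepsilon$, and rank $u$ otherwise. This learner is symmetric.

*Step 1: one tilted candidate.* Fix a candidate. Let $T_k$ count its values above $\varepsilon$ in fold $k$, and let $T=\sum_kT_k$. Put $\Phi=\varepsilon+(1-\varepsilon)e^\lambda$ and $d\tilde{\mathbb P}=e^{\lambda T}\Phi^{-n}d\mathbb P$. Under $\tilde{\mathbb P}$, the candidate's values are i.i.d., with mass $\varepsilon'$ spread uniformly on $[0,\varepsilon]$.

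Let $p^*(u)$ be the value of $\bar p$ at a point with coordinate $u\le\varepsilon$ if every fit selected this candidate. Folds with $\sigma_k=1$ count values in $[0,u]$, and the others count values in $[u,\varepsilon]$. Given the signs, the tilted mean of $p^*(u)$ is thus at most $\varepsilon'/2+|\sum_k\sigma_k|/(2K)$.

Up to a common sign, the $\sigma_k$ are the independent products of the signs within each fold. Hence $\mathbb E|\sum_k\sigma_k|\le\sqrt K$. Applying (F1) to each of the two pooled groups of folds gives
$$\tilde{\mathbb E}\sup_{u\le\varepsilon}(p^*(u)-\varepsilon'/2)_+\le4/\sqrt K.$$

Put $b_+=m(1-\varepsilon')+g$. Hoeffding's inequality gives $\tilde{\mathbb P}\{T_k>b_+\}\le\theta/8$. By Markov's inequality, the event
$$E=\Big\{\sup_{u\le\varepsilon}p^*(u)\le\varepsilon'/2+16/\sqrt K,\quad\#\{k:T_k>b_+\}\le\theta K/2\Big\}$$
has $\tilde{\mathbb P}(E)\ge1/2$.

*Step 2: choosing a threshold.* Fix $b\in\mathbb R\cup\{\infty\}$, and define
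$$P_+(\tau)=\mathbb P(E\cap\{T\ge\tau+b_+\}),$$
$$P_-(\tau)=\mathbb P\{T\ge\tau+b\}+\frac2\theta\,\mathbb P\{T-T_1\ge\tau\}\,\mathbb P\{T_1<b\}.$$
The function $P_-$ is positive wherever $P_+$ is. Integrate both against $\lambda e^{\lambda\tau}d\tau$, using $\int_{-\infty}^y\lambda e^{\lambda\tau}d\tau=e^{\lambda y}$. Comparing the integrals, some $\tau$ satisfies
$$\frac{P_+(\tau)}{P_-(\tau)}\ge\frac{\frac12e^{-\lambda b_+}}{e^{-\lambda b}+(2/\theta)\,\Phi^{-m}\,\mathbb P\{T_1<b\}}.\tag{11}$$

*Step 3: the competitors.* Take $M=\lceil1/(2P_-(\tau))\rceil$. By a union bound and Markov's inequality, with probability at least $1/2$ the other $M-1$ candidates satisfy both of the following:

- None has $T\ge\tau+b$.
- At most $\theta K/2$ candidate–fold pairs have both $T-T_k\ge\tau$ and $T_k<b$.

In that case, a competitor reaches training count $\tau$ in at most $\theta K/2$ fits.

Independently, with probability $P_+(\tau)$, our candidate satisfies $E$ and $T\ge\tau+b_+$. It then reaches $\tau$ in all but $\theta K/2$ fits, and so wins all but $\theta K$ fits. Consequently, $\bar p\le p^*+\theta\le\alpha-1/n$ on a set of measure $\varepsilon$.

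Since $\theta<1/2$, these events are disjoint for different candidates. Their total probability is at least $MP_+(\tau)/2\ge P_+(\tau)/(4P_-(\tau))$.

Taking $b=\infty$ in (11) gives the first bound, because $\operatorname{kl}(\varepsilon'\|\varepsilon)=\lambda(1-\varepsilon')-\log\Phi$. Taking $b=m(1-\varepsilon)-g$ gives the second, because then $\mathbb P\{T_1<b\}\le\theta/8$ and $\Phi^{-m}\le e^{-\lambda b}$. ∎

**Proof of (b).** Take $\theta=1/m$, $\varepsilon=2\alpha+x$ and $\varepsilon'=2\alpha-h$, where
$$h=2/m+34/\sqrt K\le36/\sqrt{m\log m}.$$
For large $m$ and small $x$, we have $\lambda\le C_\alpha(x+h)$ and $g\le C\sqrt{m\log m}$.

Let $x=cL/\sqrt{m(L+\log m)}$. Then $mx^2\le c^2L$ and $x\sqrt{m\log m}\le cL$. The second bound of Lemma 6 is at least $e^{-C_\alpha(cL+1)}$, which exceeds $\delta$ for small $c$ and large $L_0$.

For the constant, let $x=(1-\zeta)\sqrt{V_2L/m}$ with $\zeta\in(0,1)$ fixed. If $L/\log m\to\infty$ and $L/m\to0$, then
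$$m\operatorname{kl}(\varepsilon'\|\varepsilon)=(1+o(1))(1-\zeta)^2L,\qquad\lambda g+\log(16/\theta)=o(L).$$
The first bound of Lemma 6 therefore exceeds $\delta$. Theorem 2 supplies the matching upper bound. ∎

**Proof of (c).** We may assume $\varepsilon>\alpha$. Apply Lemma 6 with $\varepsilon'=\alpha$ and $\theta=\alpha/4$. Its hypothesis holds for all large $K$, and its lower bound does not depend on $K$. ∎

## E Discussion

**On the symmetry assumption.** Suppose the folds are a uniformly random partition, each fit receives its points in their original order, and each fit uses an independent uniform seed. This procedure has the same law as a symmetric learner on fixed folds.

To see this, attach two independent uniform keys to every point. Sort each training set by the first key, and use the sum of its second keys modulo one as the seed. The $K$ seeds are the image of $K$ independent uniform fold sums under the all-ones matrix minus the identity. This integer matrix is nonsingular, so it preserves the uniform distribution on the torus, and the seeds are independent and uniform. A seed shared by all fits can be handled by conditioning on it. Theorem 2 thus applies to every learner once the folds are assigned at random.
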